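# Moving the Mean of Generalized Gamma Kernels: Admissibility and Removal of the Leading Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirukawa and Sakudo (2013) center a Generalized Gamma (GG) kernel at the design point, and obtain a bias of order $b$ and a mean integrated squared error (MISE) of order $n^{-4/5}$. This paper improves their theorem by releasing the kernel mean. The data are i.i.d., and both shape parameters are at least one. Global results concern twice continuously differentiable densities with $\int (xf'')^2<\infty$, and regular kernel families, whose variance is of order $b(x+b)$ and whose mean is within $O(b)$ of $x$. We show that no nonrandom sequence of GG kernels improves on a regular family to first order if and only if the family's shape ratio diverges and two explicit integrals are infinite. Every regular family centered at the design point fails this test, and is beaten at every such density. We then fit the mean from $o(n)$ observations. This keeps the leading variance and removes the leading bias at all interior points except nondegenerate local extrema. A fully data-driven version has MISE $o(n^{-4/5})$ at each fixed density in the class. With $q$ continuous derivatives, a variant attains the pointwise rate $n^{-2q/(2q+1)}$ at interior points where $f'\neq0$.

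**Keywords:** Admissibility; asymmetric kernel; bias reduction; density estimation; Generalized Gamma kernels.
**JEL Classification Codes:** C13; C14.
**MSC Codes:** 62G07; 62G20; 62C15.

## 1 Introduction

Incomes, durations and claim sizes have densities on $[0,\infty)$. Asymmetric kernels estimate such densities in the original scale, never produce negative values, and lose no mass across the origin. Chen (2000) introduced the Gamma (G) and Modified Gamma (MG) kernels for this purpose. Hirukawa and Sakudo (2013, 2015; henceforth HS) embedded the MG kernel in a Generalized Gamma (GG) family, which also contains Weibull (W) and Nakagami-m (NM) kernels. Their Theorem 1 gives, under five conditions on the kernel, an interior bias of order $b$ and an interior variance of order $(n\sqrt b)^{-1}$. The resulting mean integrated squared error (MISE) is of order $n^{-4/5}$ at best.

Later work has widened the class of kernels (Hoffmann and Jones, 2015; Igarashi and Kakizawa, 2018; Breuil and Kaakaï, 2025). It has also reduced the bias by combining several estimators, assuming further derivatives (Igarashi and Kakizawa, 2018, 2020). Ouimet (2026) proves that the G estimator with a nonrandom $b$ cannot exploit more than two derivatives in the minimax sense, and expects the same of uncorrected GG estimators. Under two derivatives, the best result we know for these kernels is due to Igarashi and Kakizawa (2014, 2018). Among constant shifts of the mean of a Gamma-type kernel, the shift $b/4$ minimizes the leading MISE.

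HS put the kernel mean at the design point so that $f'$ drops out of the bias. But a term in $f'$ can offset the term in $f''$. This paper determines how much can be gained in this way, in three steps. All results are for i.i.d. data and shape parameters that are at least one.

First, Theorems 1 and 2 extend the approximations of HS to kernels with a free mean. The local result needs no condition on the kernel beyond concentration at the design point. It gives the interior variance constant in closed form, and shows that no GG shape is more efficient there than the Gaussian.

Second, Theorem 3 settles the nonrandom case. For the regular families of Definition 1, it gives a necessary and sufficient condition under which no other sequence of GG kernels has a first-order MISE that is never larger and sometimes smaller. The competitor's three parameters may depend arbitrarily on $x$ and $n$. When the condition fails, we construct a kernel that is strictly better at every density satisfying Assumption 2.

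Third, Theorem 4 goes past this nonrandom limit without further smoothness. Fitting the mean from a vanishing fraction of the sample removes the leading bias, except at the boundary and at nondegenerate local extrema, and keeps the leading variance. The estimator remains a plain average of GG densities. Its data-driven version has MISE $o(n^{-4/5})$ (Corollary 1). Theorem 5 treats smoother densities pointwise.

Several ideas come from earlier work. Admissibility of convolution kernels was studied by Cline (1988). The test in Theorem 3 is modeled on Brown's (1971) link between admissibility and recurrence in the estimation of a normal mean. Location shifts were used for symmetric kernels by Samiuddin and El-Sayyad (1990), Mammen and Marron (1997) and Hall and Minnotte (2002). Hengartner and Matzner-Løber (2009) removed the leading bias of a symmetric kernel estimator under two derivatives, at unchanged variance, by a multiplicative correction. To our knowledge, the characterization in Theorem 3 is new, as is bias removal within the uncorrected GG form. The rate in Corollary 1 holds at each fixed density, and no uniformity is claimed.

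Section 2 treats nonrandom kernels and gives examples. Section 3 treats the fitted mean, and Section 4 concludes. Proofs are collected in the Appendix.

We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\Psi_1(k)=\sum_{j\ge0}(k+j)^{-2}$ for the trigamma function. The positive constants $c$ and $C$ may change from line to line. The relation $u\asymp v$ means $c\le u/v\le C$.

## 2 GG Kernels with a Free Mean

### 2.1 Definition

Let $\alpha,\gamma\ge1$ and $\beta>0$, and call $k=\alpha/\gamma$ the shape ratio. The GG density of Stacy (1962), parametrized as in HS, is

$$K(u)=\frac{\gamma u^{\alpha-1}\exp\{-(u/a)^\gamma\}}{a^\alpha\Gamma(k)}\mathbf 1\{u\ge0\},\qquad a=\frac{\beta\,\Gamma(k)}{\Gamma(k+1/\gamma)}.$$

A variable $\theta$ with this density has mean $\beta$ and variance

$$\sigma^2=\beta^2\left\{\frac{\Gamma(k)\Gamma(k+2/\gamma)}{\Gamma(k+1/\gamma)^2}-1\right\}.$$

In this paper a *GG kernel* is any measurable assignment of such a triple $(\alpha,\beta,\gamma)$ to each design point $x$. The estimator is $\hat f(x)=n^{-1}\sum_{i=1}^nK(X_i;x)$. Put $\tau^2=E(\theta-x)^2=(\beta-x)^2+\sigma^2$.

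**Assumption 1.** $X_1,\dots,X_n$ are i.i.d. with density $f$ on $[0,\infty)$.

**Assumption 2.** $f$ belongs to the class $\mathcal F$ of densities that are twice continuously differentiable on $(0,\infty)$ and satisfy $\int_0^\infty\{xf''(x)\}^2dx<\infty$.

**Assumption 3.** $b=b_n\to0$ as $n\to\infty$.

For the kernels listed by HS, Assumption 2 is part of what they require for their MISE approximation. Their further requirement $\int f/\sqrt x<\infty$ follows from it, by Lemma A3.

**Definition 1.** *A family of GG kernels, indexed by small $b>0$, is regular with indices $(s,d,k_0)$ if it satisfies the following two conditions.*

**Condition 1.** *For some constant $A\ge1$ and all $x>0$,*
$$|\beta-x|\le Ab,\qquad A^{-1}b(x+b)\le\sigma^2\le Ab(x+b).$$

**Condition 2.** *For each $x>0$, as $b\to0$,*
$$\sigma^2/b\to s(x),\qquad(\beta-x)/b\to d(x),\qquad k\to k_0,$$
*where $s$ and $d$ are continuous and $k_0\in[0,\infty]$ is a constant.*

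These conditions imply that $s(x)\asymp x$ and that $d$ is bounded. The kernels of HS have $d=0$, and $s(x)=x^2\psi(x)$ in their notation.

### 2.2 Convergence Properties and Admissibility

#### 2.2.1 Local Property

Define

$$r(k)=\frac{\sqrt{\Psi_1(k)}\;\Gamma(k+1/2)}{2\sqrt\pi\;\Gamma(k)},$$

extended by continuity to $r(0)=1/2$ and $r(\infty)=1/(2\sqrt\pi)$.

**Theorem 1.** *Let Assumption 1 hold, and let $f$ be twice continuously differentiable on a neighborhood of $x_0\ge0$ in $[0,\infty)$. For any sequence of design points $x\to x_0$ and any sequence of triples with $\tau\to0$,*

$$Bias\{\hat f(x)\}=(\beta-x)f'(x)+\tfrac12\tau^2f''(x)+o(\tau^2),\tag{1}$$

$$Var\{\hat f(x)\}=\frac{R}{n\sigma}\{f(x)+o(1)\},\tag{2}$$

*where $R=\sigma\int K^2$ lies between two positive absolute constants. If $\sigma/\beta\to0$, which always holds when $x_0>0$, then*

$$\sigma^2\sim\beta^2\Psi_1(k)/\gamma^2,\qquad R=r(k)+o(1).\tag{3}$$

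*Moreover, $r(k)>r(\infty)$ for every finite $k$.*

Theorem 1 of HS is a special case. Their Conditions 1 and 3 specify $\beta$ and $\sigma^2$, their Condition 5 names the limit of the rescaled $R/\sigma$, and their Condition 4 is not needed. Because the sequences are arbitrary, (1)–(3) hold uniformly over compact sets of design points and over triples whose $\tau$ tends to zero uniformly.

#### 2.2.2 Global Property

For a regular family, put

$$Lf=\tfrac12sf''+df',\qquad V(f)=r(k_0)\int_0^\infty\frac{f(x)}{\sqrt{s(x)}}\,dx.$$

**Theorem 2.** *Under Assumptions 1–3, a regular family satisfies*

$$\|Bias\{\hat f\}-bLf\|=o(b),\qquad\int_0^\infty Var\{\hat f(x)\}\,dx=\frac{V(f)+o(1)}{n\sqrt b}.$$

With $b=n^{-2/5}$, it follows that

$$n^{4/5}MISE\{\hat f\}\to\rho(f):=\|Lf\|^2+V(f).$$

The choice $b=\lambda n^{-2/5}$ is covered too, because relabeling $b$ gives a regular family with indices $(\lambda s,\lambda d,k_0)$.

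#### 2.2.3 Admissibility

**Definition 2.** *A sequence of nonrandom GG kernels, one for each $n$, improves on a regular family if its estimators satisfy $\limsup n^{4/5}MISE\le\rho(f)$ for every $f\in\mathcal F$, with strict inequality for some $f\in\mathcal F$. The family is admissible if no such sequence exists.*

The competing sequence need not be regular, and its parameters need not converge. Define

$$w(x)=\frac1{s(x)^2}\exp\left\{4\int_1^x\frac{d(y)}{s(y)}\,dy\right\}.$$

**Theorem 3.** *Let Assumption 1 hold. A regular family is admissible if and only if $k_0=\infty$ and*

$$\int_0^1w(x)\,dx=\int_1^\infty w(x)\,dx=\infty.\tag{4}$$

*If it is not admissible, there is an admissible regular family with $\gamma=1$ and the same $s$ whose $\rho(f)$ is strictly smaller for every $f\in\mathcal F$. In this comparison neither $\|Lf\|^2$ nor $V(f)$ increases.*

The improvement is explicit. Let $t(x)$ be $\int_0^xw$ or $\int_x^\infty w$, whichever is finite, and put

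$$e(x)=-\frac{s(x)t'(x)}{4t(x)}.\tag{5}$$

Replacing $d$ by $d+e$ leaves the leading variance unchanged, while

$$\|Lf+ef'\|^2=\|Lf\|^2-\|ef'\|^2\qquad\text{for all }f\in\mathcal F.\tag{6}$$

If $d=0$, then $w=s^{-2}$ is integrable at infinity. Hence no regular family centered at the design point is admissible, whatever its variance profile and shape.

### 2.3 Examples

Any continuous $s\asymp x$ and any bounded continuous $d$ are realized, with $k_0=\infty$, by

$$\gamma=1,\qquad\beta=\max\{x+bd(x),\,b\},\qquad\alpha=\max\left\{1,\frac{x\beta}{b\,s(x)}\right\}.\tag{7}$$

Indeed, here $\beta\asymp x+b$ and $\sigma^2=\beta^2/\alpha\asymp b\beta$.

The G, MG, NM and W kernels are regular as well. Each has $|\beta-x|\le b$, $\beta\asymp x+b$ and $(\alpha\gamma)^{-1}+\alpha^{-2}\asymp b/(x+b)$, so Lemma A2 gives Condition 1. Their indices follow from (3). The last column below is the limit of $n^{4/5}MISE$ at $f(x)=e^{-x}$ under the best $b$, namely $\frac54(4\|Lf\|^2)^{1/5}V(f)^{4/5}$.

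| Kernel | $s(x)$ | $d$ | $k_0$ | $w(x)\propto$ | Admissible | Constant |
|---|---|---|---|---|---|---|
| G | $x$ | $1$ | $\infty$ | $x^2$ | no | 0.751 |
| W | $\pi^2x/12$ | $0$ | $1$ | $x^{-2}$ | no | 0.603 |
| MG | $x$ | $0$ | $\infty$ | $x^{-2}$ | no | 0.544 |
| NM | $x/2$ | $0$ | $\infty$ | $x^{-2}$ | no | 0.544 |
| (7) | $x$ | $1/4$ | $\infty$ | $x^{-1}$ | yes | 0.474 |

Applied to the G or MG kernel, (5) returns the shift $1/4$ of Igarashi and Kakizawa. Theorem 3 shows that no nonrandom GG kernel improves on that shift over $\mathcal F$. Nonconstant shifts can also be admissible, for example $d(x)=x/(1+x)$ with $s(x)=x$.

The shift $1/4$ can be beaten when $f$ is known to vanish beyond some $x_1$. Take $x_2>x_1$ and $t(x)=\log(x_2/x)$ on $(0,x_1]$. The proof of (6) then applies with $e(x)=1/\{4\log(x_2/x)\}$, held constant after $x_1$. It gives a strict gain at every such $f\in\mathcal F$.

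## 3 GG Density Estimation with a Fitted Mean

### 3.1 Removal of the Leading Bias

Split the sample into a pilot block and a validation block, each of size $m=\lfloor n/\log n\rfloor$, and a main block of size $n-2m$. Let $\tilde f$ be the ordinary kernel estimator on the pilot block. Its bandwidth is $h=m^{-1/12}$, and its kernel $W$ is a three times continuously differentiable density supported on $[-1,1]$. Put

$$D=\min\{m^{1/50},b^{-1/4}\},\qquad I=[1/D,D].$$

These exponents are chosen for ease of proof. For $x\in I$, let $\hat d(x)$ be the point of $[-D,D]$ nearest to

$$-\frac{s(x)\,\tilde f''(x)\,\tilde f'(x)}{2\{\tilde f'(x)^2+D^{-2}\}}.$$

Given a family of GG kernels, keep $\alpha$ and $\gamma$, and replace $\beta$ by $x+b\hat d(x)$ for $x\in I$. The new mean is positive when $b<1$. Outside $I$, keep the kernel as it is and put $\hat d=0$. Let $\check f(x)$ be the average of the resulting kernel over the main block.

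For local statements we need only the following condition at a given $x>0$.

**Condition 3.** *$\beta\to x$ and $\sigma^2/b\to s(x)\in(0,\infty)$.*

It holds for every regular family. It also holds for every kernel in Definition 1 of HS, where $s(x)>0$ follows from their Condition 5 and the bounds on $R$.

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(i) Let Condition 3 hold at $x>0$, and let $f$ be twice continuously differentiable near $x$. If $f'(x)\ne0$ or $f''(x)=0$, then*

$$Bias\{\check f(x)\}=o(b),\qquad Var\{\check f(x)\}=\frac{r(k)f(x)+o(1)}{n\sqrt{b\,s(x)}}+o(b^2).$$

*(ii) If the family is regular and Assumption 2 holds, then*

$$MISE\{\check f\}=\frac{V(f)+o(1)}{n\sqrt b}+o(b^2).$$

Thus the interior variance term in the theorem of HS is retained, and its bias term disappears. Boundary points $x=O(b)$ eventually lie outside $I$, so their approximations are unchanged.

The exception in (i) cannot be avoided by any local kernel chosen independently of the main block. If $f'(x)=0\ne f''(x)$ and $\tau\to0$ uniformly, then (1) makes the conditional bias $\{\frac12f''(x)+o(1)\}\tau^2$, and $\tau\ge\sigma$. Such points are isolated zeros of $f'$, so they do not affect (ii).

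### 3.2 A Note on Implementation

Let $\check f_j$ be the estimator with $b=jn^{-2/5}$, for $j=1,\dots,\lceil\log n\rceil$. Choose $\hat\jmath$ to minimize

$$\|\check f_j\|^2-\frac2m\sum_{i\in\text{validation block}}\check f_j(X_i).$$

This is the usual hold-out rule; see, for instance, Wegkamp (1999).

**Corollary 1.** *For any regular family, under Assumptions 1 and 2,*

$$E\|\check f_{\hat\jmath}-f\|^2=o(n^{-4/5}).$$

No step of this procedure uses knowledge of $f$.

### 3.3 Smoother Densities

With $q\ge3$ derivatives, the mean can cancel higher-order terms as well. Fix $x>0$ and put $h=n^{-1/(2q+1)}$ and $b=h^2$. Compute a pilot $\tilde f$ with bandwidth $h$ from the first $\lfloor n/2\rfloor$ observations. Its kernel $W$ is now $q$ times continuously differentiable and supported on $[-1,1]$, with $\int W=1$ and $\int z^jW(z)dz=0$ for $1\le j<q$. Let

$$\tilde P(u)=\sum_{j=1}^{q-1}\tilde f^{(j)}(x)\frac{(u-x)^j}{j!}.$$

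Let $K_\delta$ be the GG density with triple $(\alpha,x+b\delta,\gamma)$. Let $\hat\delta$ be the smallest minimizer of $|\int\tilde PK_\delta|$ over $|\delta|\le b^{-1/4}$. Define $\bar f(x)$ as the average of $K_{\hat\delta}$ over the remaining observations.

**Theorem 5.** *Let Assumption 1 and Condition 3 hold. If $f$ is $q$ times continuously differentiable near $x>0$ and $f'(x)\ne0$, then*

$$E\{\bar f(x)-f(x)\}^2=O\big(n^{-2q/(2q+1)}\big).$$

This rate is the classical one, and bias-corrected asymmetric estimators already reach it for even $q$ (Igarashi and Kakizawa, 2020). Here it is reached by an uncorrected GG estimator of any shape. That includes the W kernel, which HS exclude from their multiplicative corrections because its bias contains a term of order $b^{3/2}$.

## 4 Conclusion

The leading bias in the theorem of HS depends on where the kernel is centered. For regular nonrandom families, test (4) and the condition $k_0=\infty$ identify exactly when no first-order improvement is possible. A mean fitted from $o(n)$ observations removes the leading integrated bias at every density in $\mathcal F$.

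The results are asymptotic, and we report no simulations. Admissibility is relative to nonrandom GG kernels, and Theorem 5 is pointwise only. Its global counterpart and the case of dependent data are left open.

## A Appendix

We use the following standard facts.

**Trigamma bounds.** For $k>0$, the trapezoid rule and integral comparison give

$$k^{-1}+\tfrac12k^{-2}<\Psi_1(k)\le k^{-1}+k^{-2}.\tag{A1}$$

**Hardy's inequality.** $\|\int_x^\infty\varphi(y)dy\|\le2\|x\varphi(x)\|$.

**Maximal theorem.** Extend functions by zero to $\mathbb R$, and put $M\varphi(x)=\sup_{v>0}(2v)^{-1}\int_{x-v}^{x+v}|\varphi|$. The operator $M$ is bounded on $L^p$ for $1<p\le\infty$. Also, $\int v^{-1}e^{-c|y-x|/v}|\varphi(y)|dy\le CM\varphi(x)$ for every $v>0$.

**Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function of $m$ i.i.d. observations satisfies $\Pr(\sup|F_m-F|>\epsilon)\le2e^{-2m\epsilon^2}$.

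### A.1 Three Lemmata

**Lemma A1.** *There are absolute constants $c,C$ such that every upper semicontinuous log-concave density $p$ with mean $\mu$ and variance $v^2$ satisfies $p(u)\le Cv^{-1}e^{-c|u-\mu|/v}$.*

This envelope is known (Kim and Samworth, 2016), and we include a short proof. It applies to $K$, because $\alpha,\gamma\ge1$, and to the density of $\log\theta$.

**Lemma A2.** *Let $\omega^2=\Psi_1(k)/\gamma^2$. Then*

$$\omega^2/9\le\log(1+\sigma^2/\beta^2)\le\omega^2\le2,$$

*and $\sigma^2/\beta^2\asymp\omega^2\asymp(\alpha\gamma)^{-1}+\alpha^{-2}$.*

**Lemma A3.** *Let $f\in\mathcal F$ and $g(y)=yf''(y)$. Then $f'\in L^2$, $f$ is bounded, and $x^{-1/2}Mf(x)$ is integrable on $(0,\infty)$. If a triple satisfies $|\beta-x|\le A'\sigma$ and $\sigma^2\le A'b\beta$, then*

$$|Ef(\theta)-f(\beta)|\le Cb\,Mg(x),\qquad\int K^2f\le C\sigma^{-1}Mf(x),$$

*where $C$ depends only on $A'$.*

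#### A.1.1 Proof of Lemma A1

Standardize so that $\mu=0$ and $v=1$. Let $p$ attain its maximum $H$ at $z_0$. Since $p$ has mass one, $p(z_0\pm e/H)\le H/e$. Concavity of $\log p$ then gives $p(z)\le H\exp(1-H|z-z_0|/e)$ for all $z$. Therefore

$$1+z_0^2=\int(z-z_0)^2p(z)dz\le4e^4/H^2.$$

Chebyshev's inequality gives $H\ge3/16$. Thus $H$, $1/H$ and $|z_0|$ are bounded by absolute constants. ■

#### A.1.2 Proof of Lemma A2

The quantity $\log(1+\sigma^2/\beta^2)$ is a second difference of $\log\Gamma$ with step $1/\gamma$. It therefore equals $\Psi_1(\xi)/\gamma^2$ for some $\xi\in(k,k+2/\gamma)$. Since $\alpha\ge1$, we have $\xi\le3k$. Termwise comparison gives $\Psi_1(k)/9\le\Psi_1(\xi)\le\Psi_1(k)$. The remaining claims follow from (A1). ■

#### A.1.3 Proof of Lemma A3

By the Cauchy–Schwarz inequality, $f''$ is integrable on $[1,\infty)$. So $f'$ has a limit at infinity, which is zero because $f$ is a density. Hardy's inequality gives $\|f'\|\le2\|g\|$. Hence $f(x)\le\int_x^{x+1}f+\|f'\|\le1+\|f'\|$.

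It follows that $Mf$ is bounded and belongs to $L^{3/2}$. Since $x^{-1/2}\in L^1(0,1)\cap L^3(1,\infty)$, the function $x^{-1/2}Mf$ is integrable.

Taylor's formula at $\beta$ gives

$$Ef(\theta)-f(\beta)=\int_0^\infty G(y)f''(y)\,dy,$$

where $G(y)=E(\theta-y)_+$ for $y\ge\beta$ and $G(y)=E(y-\theta)_+$ for $y<\beta$. Lemma A1 yields $G(y)\le C\sigma e^{-c|y-\beta|/\sigma}$. For $y\ge\beta/2$ we have $\sigma^2\le2A'by$. For $y<\beta/2$ we use instead

$$G(y)\le y^2\sup_{u\le y}K(u)\le\frac{Cy\beta}{\sigma}e^{-c\beta/(2\sigma)}\le\frac{Cy}{\sigma}\,\frac{\sigma^2}{\beta}\,e^{-c\beta/(4\sigma)}.$$

In both cases, with a smaller $c$,

$$G(y)\le Cby\,\sigma^{-1}e^{-c|y-\beta|/\sigma}.$$

Because $|\beta-x|\le A'\sigma$, we may replace $\beta$ by $x$ in the exponent. The maximal theorem now gives the first bound, and also justifies the interchange of integrals. The second bound follows in the same way from Lemma A1. ■

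### A.2 Proof of Theorem 1

**Bias.** Fix $\epsilon>0$. Take an interval $U$, a neighborhood of $x_0$ in $[0,\infty)$, on which $f$ and $f''$ each oscillate by at most $\epsilon$. Since $\beta\to x_0$ and $\sigma\to0$, Lemma A1 gives, for every fixed $p\ge1$,

$$\sup_{u\notin U}K(u)=O(\sigma^p),\qquad E|\theta-x|^p=O(\tau^p).\tag{A2}$$

Let $P$ be the second-order Taylor polynomial of $f$ at $x$. On $U$ we have $|f(u)-P(u)|\le\epsilon(u-x)^2$. Off $U$ we have $|P(u)|\le C|u-x|^3$, and the integral of $Kf$ is $O(\sigma^3)$ because $\int f=1$. Thus

$$|Ef(\theta)-EP(\theta)|\le\epsilon\tau^2+O(\tau^3),$$

which proves (1).

**Variance.** Lemma A1 gives $R\le C$. The Chebyshev and Cauchy–Schwarz inequalities give $(3/4)^2\le4\sigma\int K^2$, so $R\ge9/64$. By (A2),

$$\left|\int K^2f-f(x)R/\sigma\right|\le\epsilon R/\sigma+o(1).$$

Since $\{Ef(\theta)\}^2=O(1)=o(R/\sigma)$, (2) follows.

**Constants.** The variable $\theta$ is a multiple of $Y^{1/\gamma}$, where $Y$ is Gamma distributed with shape $k$ and unit scale. Let $Z$ be the standardized version of $\log Y$, with density $p$. Since $Var(\log Y)=\Psi_1(k)$,

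$$\theta=\beta e^{\omega Z}/Ee^{\omega Z}.$$

If $\sigma/\beta\to0$, then $\omega\to0$ by Lemma A2. Lemma A1 gives $Ee^{\omega Z}=1+\omega^2/2+O(\omega^3)$, uniformly in $k$. Hence $\sigma^2\sim\beta^2\omega^2$. A change of variable gives

$$\int K^2=\frac{Ee^{\omega Z}}{\beta\omega}\int p(z)^2e^{-\omega z}dz=\frac{\int p^2+O(\omega)}{\beta\omega}.$$

By direct integration and the duplication formula,

$$\int p^2=\sqrt{\Psi_1(k)}\,\frac{\Gamma(2k)}{4^k\Gamma(k)^2}=r(k).$$

This proves (3).

Finally, log-convexity of $\Gamma$ gives $\Gamma(k+1)^2\le\Gamma(k+\frac12)\Gamma(k+\frac32)$, that is,

$$\frac{\Gamma(k+1/2)^2}{\Gamma(k)^2}\ge\frac{k^2}{k+1/2}.$$

Multiplying by the strict lower bound in (A1) yields $4\pi r(k)^2>1$. ■

### A.3 Proof of Theorem 2

Condition 1 and Lemma A2 give $\beta\ge c\sigma\ge cb$. Together with $\beta\ge x-Ab$, this gives $\beta\ge c(x+b)$. Hence Lemma A3 applies at every $x$ with a common $A'$. Also, $|f(\beta)-f(x)|\le2Ab\,Mf'(x)$. Therefore

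$$b^{-1}|Bias\{\hat f(x)\}|\le C\{Mg(x)+Mf'(x)\},\qquad n\sqrt b\,Var\{\hat f(x)\}\le Cx^{-1/2}Mf(x).\tag{A3}$$

The first bound is square integrable, and the second is integrable. By Theorem 1, $b^{-1}Bias\to Lf$ and $n\sqrt b\,Var\to r(k_0)f/\sqrt s$ at every $x>0$. Dominated convergence completes the proof. ■

### A.4 Proof of Theorem 3

#### A.4.1 Necessity and the Dominating Family

Suppose that (4) fails, and define $t$ and $e$ as in (5). Since $s\asymp x$ and $|d/s|\le C/x$, we have $w(y)\asymp w(x)$ for $y\in[x/2,2x]$. Thus $t(x)\ge cxw(x)$, and $e$ is bounded, continuous and nowhere zero.

The definition of $w$ gives $(s^2t')'=4dst'$. Hence

$$(se)'=-\frac{dst'}{t}+\frac{s^2t'^2}{4t^2}=4de+4e^2.$$

For $f\in\mathcal F$ we have $f'\in L^2$. So $xf'(x)^2\to0$ along some sequence tending to $0$, and along some sequence tending to $\infty$. Integrating by parts between these points yields

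$$\begin{aligned}
\|Lf+ef'\|^2-\|Lf\|^2&=\int\{se\,f'f''+(2de+e^2)f'^2\}\\
&=\int\{2de+e^2-\tfrac12(se)'\}f'^2=-\|ef'\|^2.
\end{aligned}$$

This is (6). The gain is strict, since no density is constant.

The weight corresponding to $d+e$ is a constant multiple of $w/t=|(\log t)'|$. Its integral diverges at the endpoint where $t\to0$. It also diverges at the other endpoint if the integral of $w$ did. Hence at most two such steps produce a bounded continuous shift satisfying (4).

Use this shift in (7), or use the original $d$ if (4) already held. The resulting family has $k_0=\infty$. By Theorem 1, this strictly lowers $V(f)$ whenever the original $k_0$ was finite. So if either condition of the theorem fails, $\rho(f)$ decreases strictly at every $f\in\mathcal F$. Admissibility of the new family follows from the next part.

#### A.4.2 Sufficiency

Assume $k_0=\infty$ and (4). Put $b=n^{-2/5}$. Consider any sequence of GG kernels with $\limsup b^{-2}MISE\le\rho(f)$ for all $f\in\mathcal F$. In this part, $\theta$, $\beta$, $\sigma$ and $\tau$ refer to that sequence. Write $T_n\varphi(x)=E\varphi(\theta)$.

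**Step 1: Compactness.** We use Korovkin's device of linear and quadratic test functions. Fix a compact interval $J\subset(0,\infty)$. Let $\ell$ be smooth and nondecreasing, equal to $u$ on $[0,\max J+1]$, and constant for large $u$.

Both $\ell(\infty)-\ell$ and $\ell(\infty)^2-\ell^2$ are multiples of members of $\mathcal F$, and $T_n$ preserves constants. Hence $\|T_n\ell-\ell\|$ and $\|T_n\ell^2-\ell^2\|$ are $O(b)$. For $x\in J$,

$$E\min\{(\theta-x)^2,1\}\le E\{\ell(\theta)-x\}^2=(T_n\ell^2-\ell^2)(x)-2x(T_n\ell-\ell)(x).$$

Lemma A1 gives $E(\theta-x)^4\le C\tau^4$. The Paley–Zygmund inequality then gives $\Pr(|\theta-x|\ge\tau/2)\ge c$. It follows that $\min(\tau^2,1)$ is $O(b)$ in $L^2(J)$.

Put $S_n=\{x:\tau^2\le\sqrt b\}$ and

$$s_n=\mathbf 1_{S_n}\tau^2/b,\qquad d_n=\mathbf 1_{S_n}(\beta-x)/b.$$

The measure of $J\setminus S_n$ tends to zero, and $s_n$ is bounded in $L^2(J)$. By (1), $T_n\ell-\ell=\beta-x+o(\tau^2)$ uniformly on $J\cap S_n$. So $d_n$ is bounded in $L^2(J)$ too. By a diagonal argument, we pass to a subsequence along which $s_n\to\bar s\ge0$ and $d_n\to\bar d$ weakly in $L^2(J)$ for every $J$.

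**Step 2: A lower bound.** Fix $f\in\mathcal F$ and a small $\epsilon>0$. We apply Theorem 1, using $\sigma\le\tau$ and $nb^{5/2}=1$. Uniformly on $J\cap S_n$, for large $n$,

$$b^{-1}Bias=d_nf'+\tfrac12s_nf''+o(1)s_n,\qquad b^{-2}Var\ge\{r(\infty)-\epsilon\}(f-\epsilon)_+\,s_n^{-1/2}.$$

For the bias, use weak lower semicontinuity of the $L^2$ norm. For the variance, convexity gives

$$s_n^{-1/2}\ge\tfrac32z-\tfrac12z^3s_n\quad\text{on }S_n,\qquad\text{for any }z\ge0.$$

Take $z=\min(\bar s^{-1/2},N)$. The right side, multiplied by $\mathbf 1_{S_n}$, converges weakly to $\frac32z-\frac12z^3\bar s\ge z$. Now let $N\to\infty$, $\epsilon\to0$ and $J\uparrow(0,\infty)$. Along the subsequence,

$$\left\|\tfrac12\bar sf''+\bar df'\right\|^2+r(\infty)\int\frac f{\sqrt{\bar s}}\ \le\ \liminf b^{-2}MISE\ \le\ \|Lf\|^2+r(\infty)\int\frac f{\sqrt s}\tag{A4}$$

for every $f\in\mathcal F$.

**Step 3: $\bar s=s$.** Let $f_0(x)=e^{-x}$, and let $\varphi$ be smooth with compact support in $(0,\infty)$. For large $N$, the function $f_0+N^{-1}\varphi\cos(Nx)$ is positive, and its integral tends to one. Normalize it, insert it in (A4), divide by $N^2$, and let $N\to\infty$. The Riemann–Lebesgue lemma gives $\int\bar s^2\varphi^2\le\int s^2\varphi^2$. Hence $\bar s\le s$ almost everywhere.

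Next insert $f=\epsilon f_0+(1-\epsilon)f_N$, where $f_N(x)=f_0(x/N)/N$. As $N\to\infty$, both $\|Lf_N\|$ and $\int f_N/\sqrt s$ tend to zero. Therefore

$$\epsilon\,r(\infty)\int\frac{f_0}{\sqrt{\bar s}}\le\epsilon^2\|Lf_0\|^2+\epsilon\,r(\infty)\int\frac{f_0}{\sqrt s}.$$

Divide by $\epsilon$ and let $\epsilon\to0$. Since $\bar s\le s$ and $f_0>0$, this forces $\bar s=s$ almost everywhere.

**Step 4: $\bar d=d$.** Now (A4) reads $\|Lf+(\bar d-d)f'\|\le\|Lf\|$. Hence

$$\|(\bar d-d)f'\|\le2\|Lf\|\tag{A5}$$

for all positive multiples of members of $\mathcal F$.

Put $\phi(x)=\exp(-2\int_1^xd/s)$, so that $w=(s\phi)^{-2}$. By (4), $v(x)=\int_1^xw$ maps $(0,\infty)$ onto $\mathbb R$. Take a smooth, compactly supported $\eta\ge0$ that equals one on $[-1,1]$, and define

$$f_j(x)=\int_x^\infty\phi(y)\,\eta\{v(y)/j\}\,dy.$$

This function is nonnegative and twice continuously differentiable. It is constant near the origin and vanishes for large $x$. So (A5) applies to it. Direct calculation gives

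$$Lf_j=-\frac{s\phi w}{2j}\,\eta'(v/j),\qquad\|Lf_j\|^2=\frac1{4j}\int_{\mathbb R}\eta'^2\to0.$$

On any compact subinterval of $(0,\infty)$, $f_j'=-\phi$ for large $j$. Thus $\bar d=d$ almost everywhere.

The two outer expressions in (A4) therefore coincide. Hence $\limsup n^{4/5}MISE\ge\rho(f)$ for every $f\in\mathcal F$, and the sequence does not improve on the family. ■

### A.5 Proof of Theorem 4

The definitions give $D\to\infty$, $bD^3\to0$ and $D^2\sqrt h\to0$. Given the pilot block, $\check f$ is a GG estimator with a nonrandom kernel, based on $n-2m\sim n$ observations. Write $B^*(x)$ and $V^*(x)$ for its conditional bias and variance. For $x\in I$, its kernel has mean $\beta^*=x+b\hat d$ and standard deviation $\sigma^*=\sigma\beta^*/\beta$.

Let $\Omega$ be the event that the pilot block satisfies $\sup|F_m-F|\le m^{-1/3}$. Then $D^2\Pr(\Omega^c)\to0$. On $\Omega$, integration by parts gives

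$$\sup_x|\tilde f^{(j)}(x)-E\tilde f^{(j)}(x)|\le Ch^{-3}m^{-1/3}=Ch,\qquad j=1,2.\tag{A6}$$

Moreover, $E\tilde f^{(j)}(x)=\int W(z)f^{(j)}(x-hz)dz$ whenever $f$ is twice continuously differentiable on $[x-h,x+h]$.

**Part (i).** Eventually $x\in I$. Uniformly over $|\hat d|\le D$, both $\sigma^{*2}$ and $\sigma^{*2}+b^2\hat d^2$ equal $bs(x)\{1+o(1)\}$. Theorem 1 therefore gives, uniformly in the pilot block,

$$B^*(x)=b\{\hat df'+\tfrac12sf''\}(x)+o(b),\qquad V^*(x)=\frac{r(k)f(x)+o(1)}{n\sqrt{b\,s(x)}}.\tag{A7}$$

If $f'(x)=f''(x)=0$, the expression in braces vanishes. If $f'(x)\ne0$, then (A6) shows that

$$\hat d(x)\to-\frac{s(x)f''(x)}{2f'(x)}$$

uniformly on $\Omega$. Off $\Omega$, the expression in braces is $O(D)$. In both cases $E\{B^*(x)^2\}=o(b^2)$. The claim follows from $Bias=EB^*$ and $Var=EV^*+Var(B^*)$.

**Part (ii).** On $I$, the ratios $\beta/x$ and $\beta^*/x$ tend to one uniformly. So $\sigma^{*2}\asymp bx$ and $|\beta^*-x|\le bD\le C\sigma^*$ there, and Lemma A3 applies with a fixed $A'$. Also, for $x\in I$ and large $n$,

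$$|f(\beta^*)-f(x)-b\hat d(x)f'(x)|\le bD\int_{x-bD}^{x+bD}|f''|\le4b^2D^3Mg(x).$$

Using (A3) outside $I$, we obtain at every $x>0$

$$|b^{-1}B^*-\hat df'-\tfrac12sf''|\le C(Mg+Mf'+|g|),\qquad n\sqrt b\,V^*\le Cx^{-1/2}Mf.$$

Apply (A7) and dominated convergence along an arbitrary sequence of pilot blocks. Uniformly in the pilot block, this gives

$$\|B^*-b(\hat df'+\tfrac12sf'')\|=o(b),\qquad\int V^*=\frac{V(f)+o(1)}{n\sqrt b}.$$

It remains to prove that

$$E\|\hat df'+\tfrac12sf''\|^2\to0.\tag{A8}$$

The contribution of $\Omega^c$ is at most $CD^2\Pr(\Omega^c)\to0$. On $\Omega$, for $x\in I$ and large $n$, (A6) and $h\le x/2$ give

$$|\tilde f'(x)-f'(x)|\le Ch+2D\sqrt{2h}\,\|g\|=o(1/D),\qquad x|\tilde f''(x)|\le Chx+CMg(x).$$

Since $|z|/(z^2+D^{-2})\le D/2$ for all real $z$, the first bound implies

$$\frac{|\tilde f'f'|}{\tilde f'^2+D^{-2}}\le1+o(1).$$

Also, $hx\le hD^2\min(1,1/x)$ on $I$. Consequently, on $\Omega$,

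$$|\hat d(x)f'(x)|\le C\{\min(1,1/x)+Mg(x)\},$$

and the right side is a fixed square integrable function.

By the proof of (i), $\hat df'+\frac12sf''\to0$ uniformly on $\Omega$ at each $x$ outside the set $\{f'=0,\ f''\ne0\}$. That set is countable. Dominated convergence, along any sequence of pilot blocks in $\Omega$, proves (A8). ■

### A.6 Proof of Corollary 1

Fix $j$, and condition on the pilot and main blocks. Every candidate is square integrable, by Lemma A1 and Condition 1. Let $\nu(\varphi)$ be the validation average of $\varphi$ minus $\int\varphi f$. With the convention $0/0=0$, put

$$Z=\max_l\frac{|\nu(\check f_l-\check f_j)|}{\|\check f_l-\check f_j\|}.$$

Summing variances gives $EZ^2\le\lceil\log n\rceil\sup f/m$, and $\sup f<\infty$ by Lemma A3.

The definition of $\hat\jmath$ implies

$$\|\check f_{\hat\jmath}-f\|^2-\|\check f_j-f\|^2\le2\nu(\check f_{\hat\jmath}-\check f_j)\le2Z\left(\|\check f_{\hat\jmath}-f\|+\|\check f_j-f\|\right).$$

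Hence $\|\check f_{\hat\jmath}-f\|\le\|\check f_j-f\|+2Z$. Since $EZ^2=O(n^{-1}\log^2n)$, Theorem 4(ii) yields

$$\limsup n^{4/5}E\|\check f_{\hat\jmath}-f\|^2\le2V(f)/\sqrt j.$$

Let $j\to\infty$. ■

### A.7 Proof of Theorem 5

Define $P$ like $\tilde P$, with the derivatives of $f$ in place of those of $\tilde f$. Uniformly over $|\delta|\le b^{-1/4}$, the kernel $K_\delta$ has $\tau^2\sim\sigma^2\sim bs(x)$. Taylor's theorem and (A2) give, uniformly in $\delta$,

$$\int fK_\delta-f(x)=\int PK_\delta+O(h^q),\qquad\int PK_\delta=b\{\delta f'(x)+\tfrac12s(x)f''(x)\}+o(b).$$

The integral $\int PK_\delta$ is continuous in $\delta$. Since $f'(x)\ne0$, it changes sign on the allowed interval for large $n$, and so it has a zero there. Comparing $\hat\delta$ with that zero gives

$$\left|\int PK_{\hat\delta}\right|\le2\sup_\delta\left|\int(\tilde P-P)K_\delta\right|\le C\sum_{j=1}^{q-1}h^j\,|\tilde f^{(j)}(x)-f^{(j)}(x)|.$$

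By the moment conditions on $W$, the estimator $\tilde f^{(j)}(x)$ has bias $O(h^{q-j})$. Its variance is $O\{(nh^{2j+1})^{-1}\}=O(h^{2(q-j)})$. Hence the conditional bias of $\bar f(x)$ has mean square $O(h^{2q})$. By (2), its conditional variance is $O\{(nh)^{-1}\}=O(h^{2q})$, uniformly in $\hat\delta$. ■
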